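# A Short Convergence Proof of the Batch Gradient Algorithm for Three Classes of Sigma-Pi Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Wu and Xiong established monotonicity and convergence of batch gradient learning for Σ-Π-Σ, Σ-Σ-Π and Σ-Π-Σ-Π neural networks. A short, self-contained proof of their theorems is given. It rests on one estimate for a function of one variable, needs no formula for the gradient, and yields an explicit bound for the learning rate.

**Keywords** Convergence · Sigma-Pi neural networks · Batch gradient algorithm · Monotonicity · Learning rate

**Mathematics Subject Classification (2020)** 68T07 · 65K05 · 92B20

**Abbreviation:** SPNN, Sigma-Pi neural network

## 1 Introduction

An SPNN is a feed-forward network that has product nodes as well as summation nodes (cf. [1]). Zhang, Wu and Xiong [2] proved that, if the output weights stay bounded and the learning rate is small, batch gradient learning decreases the error of an SPNN and drives its gradient to zero. Under a finiteness condition on the stationary points, the weights converge as well. Their proof follows the change of each layer during one step, which leads to a lemma with six parts, and it ends with a convergence lemma stated without proof. Results of the same type for other networks appear in e.g. [3,4].

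The other usual route to such results is to show that the gradient is Lipschitz continuous, and to deduce a quadratic upper bound for the error, known as the descent lemma [5]. The work then lies in the Lipschitz estimate, which is obtained from formulas for the gradient or by propagating bounds through the layers [6–9]. Compactness does not supply this estimate in the setting of [2], where the hidden weights may be unbounded. Closer to our method, Flynn [10] bounds second derivatives of the error of an ordinary network with respect to one layer at a time.

In this paper we obtain the quadratic bound directly, by moving all the weights along a line segment. On the segment, the input of the output node is a sum of products of scalar functions that are bounded together with two derivatives, so it suffices to count the terms in the product rule. No gradient formula, Lipschitz estimate or induction over the layers is needed. The ideas in the remaining steps are classical: the descent argument can be found in [5], and the convergence of the weights is the finite case of Ostrowski's theorem on sequences with vanishing steps [11]. We prove both in a few lines, so that only elementary calculus and the Bolzano–Weierstrass theorem are taken for granted.

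The networks and the algorithm are recalled in Sect. 2. The theorems are stated in Sect. 3, and their complete proofs make up the appendix, Sect. 4.

## 2 Sigma-Pi Neural Networks

The models and the notation in this section are those of [2].

### 2.1 Sigma-Pi Units

A product layer Π with $N$ inputs and $Q$ nodes is specified by index sets $\Lambda_1,\dots,\Lambda_Q\subseteq\{1,\dots,N\}$. It has no trainable weights, and its $q$-th node maps $z\in\mathbb R^N$ to $\prod_{n\in\Lambda_q}z_n$. The sets are arbitrary, and an empty product equals 1. A Sigma-Pi unit forms a weighted sum of these monomials.

### 2.2 Equivalence of Sigma-Pi Neural Networks

The name of a network lists its layers from the output to the input, with Σ denoting a summation layer. Thus a Σ-Π-Σ-Π network is a Σ-Π-Σ network whose inputs first pass through a fixed product layer. If the product layer between the two summation layers merely copies its inputs, these two networks reduce to Σ-Σ-Π and Σ-Σ, respectively. As observed in [2], it is therefore enough to study Σ-Π-Σ.

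### 2.3 Σ-Π-Σ Neural Networks

Let $w_1,\dots,w_N\in\mathbb R^M$ be the weight vectors of the hidden summation nodes, and let $w_0=(w_{0,1},\dots,w_{0,Q})\in\mathbb R^Q$ be that of the output node. We collect them in $W=(w_0,w_1,\dots,w_N)\in\mathbb R^{Q+NM}$. All norms are Euclidean. Given an activation function $g:\mathbb R\to\mathbb R$, the network responds to an input $\xi\in\mathbb R^M$ with the output $g(u(W,\xi))$, where

$$
u(W,\xi)=\sum_{q=1}^{Q}w_{0,q}\prod_{n\in\Lambda_q}g(w_n\cdot\xi). \tag{1}
$$

### 2.4 Batch Gradient Learning Algorithm for Σ-Π-Σ

The square error on the samples $\{\xi^j,O^j\}_{j=1}^J\subset\mathbb R^M\times\mathbb R$ is

$$
E(W)=\sum_{j=1}^{J}g_j\big(u(W,\xi^j)\big),\qquad g_j(t)=\tfrac12\big(g(t)-O^j\big)^2. \tag{2}
$$

Write $E_W$ for its gradient. For an initial vector $W^0$ and a learning rate $\eta>0$, the algorithm is

$$
W^{k+1}=W^k-\eta E_W(W^k),\qquad k=0,1,2,\dots \tag{3}
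$$

## 3 Main Results

We use the following assumptions.

- **(A1)** There is $B\ge1$ such that $|g(t)|,|g'(t)|,|g''(t)|\le B$ for all $t\in\mathbb R$.
- **(A2)** There is $R\ge1$ such that $\|w_0^k\|\le R$ for all $k$.
- **(A3)** $0<\eta<1/C$, where $C$ is given in (4) below.
- **(A4)** A bounded set $D$ contains the sequence $\{W^k\}$ and its accumulation points, and $D_0=\{W\in D:E_W(W)=0\}$ is finite.

By (A1), the function $E$ is continuously differentiable, and the derivatives $g_j'=(g-O^j)g'$ and $g_j''=(g')^2+(g-O^j)g''$ are bounded in absolute value by $K=B(2B+\max_j|O^j|)$. We set

$$
X=\max\{1,\|\xi^1\|,\dots,\|\xi^J\|\},\qquad A=(N+1)QRB^NX,\qquad C=JKA^2. \tag{4}
$$

For the logistic function and for $\tanh$ one may take $B=1$, and then $C$ is polynomial in the size of the network.

**Theorem 1** *Let $\{W^k\}$ be generated by (3) from any $W^0$. Under (A1)–(A3),*

*(i) $E(W^{k+1})\le E(W^k)$ for $k=0,1,2,\dots$;*

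*(ii) $\lim_{k\to\infty}\|E_{w_n}(W^k)\|=0$ for $0\le n\le N$.*

*If (A4) holds as well, then*

*(iii) $\lim_{k\to\infty}W^k=W^*$ for some $W^*\in D_0$.*

**Theorem 2** *Theorem 1 also holds for Σ-Π-Σ-Π, Σ-Σ-Π and Σ-Σ networks, with $X$ computed from the inputs of the hidden summation layer.*

These are Theorems 1 and 2 of [2]. Two points in the wording of the assumptions need comment.

*Remark 1* In [2], the constant in (A3) is given no value. It is specified as the constant in inequality (45) there, which is our inequality (7). Our proof uses $C$ only through (7), so it applies equally to any smaller constant for which (7) holds. Hence no learning rate allowed in [2] is lost.

*Remark 2* Assumption (A4) as printed in [2] does not mention accumulation points. The proof there applies a lemma that requires $D$ to be compact, in which case they automatically lie in $D$. Our clause is also implied by (iii), so it excludes no case in which (iii) is true.

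The clause cannot be omitted. Take $M=N=Q=J=1$, $\Lambda_1=\{1\}$, $g=\tanh$, $\xi^1=1$ and $O^1=0$, so that $E=\frac12\tanh^2(w_0\tanh w_1)$. On $D=(0,1]^2$, both partial derivatives of $E$ are positive and at most $\min\{w_0,w_1\}$. For every $\eta<1$, a sequence starting in $D$ therefore remains in $D$, although $D_0$ is empty.

## 4 Appendix

We prove one lemma and then derive the two theorems from it.

**Lemma 1** *Assume (A1). If $W$ and $W+H$ both lie in the set $S=\{W:\|w_0\|\le R\}$, then*

$$
E(W+H)\le E(W)+E_W(W)\cdot H+C\|H\|^2. \tag{5}
$$

*Proof* We may assume $H\ne0$. Since $S$ is convex, $W(t)=W+tH$ lies in $S$ for $0\le t\le1$. By (1), the function $u_j(t)=u(W(t),\xi^j)$ is the sum of the $Q$ products

$$
w_{0,q}(t)\prod_{n\in\Lambda_q}g\big(w_n(t)\cdot\xi^j\big). \tag{6}
$$

The functions $w_{0,q}(t)$ and $w_n(t)\cdot\xi^j$ are affine in $t$, with slopes of absolute value at most $s=X\|H\|$. So for $i=0,1,2$, the $i$-th derivative of the first factor in (6) is bounded by $Rs^i$, and that of each other factor by $Bs^i$. Differentiating (6) $i$ times gives at most $(N+1)^i$ terms, each bounded by $RB^Ns^i$. Hence

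$$
|u_j^{(i)}(t)|\le QRB^N(N+1)^is^i\le\big(A\|H\|\big)^i,\qquad i=1,2.
$$

It follows that $e(t)=E(W(t))=\sum_jg_j(u_j(t))$ satisfies

$$
e''=\sum_{j=1}^J\Big(g_j''(u_j)\,(u_j')^2+g_j'(u_j)\,u_j''\Big)\le 2JKA^2\|H\|^2=2C\|H\|^2
$$

on $[0,1]$. Taylor's formula $e(1)=e(0)+e'(0)+\frac12e''(\theta)$, with some $\theta\in(0,1)$, now gives (5). □

*Proof of Theorem 1* By (A2), every $W^k$ lies in $S$. Taking $W=W^k$ and $H=-\eta E_W(W^k)$ in Lemma 1, we obtain

$$
(\eta-C\eta^2)\,\|E_W(W^k)\|^2\le E(W^k)-E(W^{k+1}). \tag{7}
$$

The coefficient on the left is positive by (A3), which proves (i). The sequence $E(W^k)$ is thus nonincreasing and nonnegative, so it converges and the right side of (7) tends to zero. Hence $E_W(W^k)\to0$, which is (ii).

Now assume (A4). By (ii) and the continuity of $E_W$, every accumulation point of $\{W^k\}$ lies in $D_0$. Since the sequence is bounded, the Bolzano–Weierstrass theorem shows that $D_0\neq\varnothing$ and $\operatorname{dist}(W^k,D_0)\to0$. Let $P^k$ be a point of $D_0$ nearest to $W^k$. By (3),

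$$
\|P^{k+1}-P^k\|\le\|P^{k+1}-W^{k+1}\|+\eta\|E_W(W^k)\|+\|W^k-P^k\|\longrightarrow0.
$$

As $D_0$ is finite, $P^k$ equals one point $W^*\in D_0$ for all large $k$. Then $W^k\to W^*$, which is (iii). □

*Proof of Theorem 2* For a Σ-Π-Σ-Π network, let $p(\xi)$ be the output of the product layer next to the input. It does not depend on $W$, so the error is (2) with $\xi^j$ replaced by $p(\xi^j)$. The error of a Σ-Σ-Π network is the special case $Q=N$, $\Lambda_q=\{q\}$. The same choice with the original inputs $\xi^j$ gives the error of a Σ-Σ network. Theorem 1 allows arbitrary samples and index sets, so it applies in all three cases. □

## References

1. Rumelhart DE, McClelland JL (1986) Parallel distributed processing: explorations in the microstructure of cognition. MIT Press, Cambridge
2. Zhang C, Wu W, Xiong Y (2007) Convergence analysis of batch gradient algorithm for three classes of Sigma-Pi neural networks. Neural Process Lett 26:177–189
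3. Zhang H, Zhang C, Wu W (2009) Convergence of batch split-complex backpropagation algorithm for complex-valued neural networks. Discrete Dyn Nat Soc 2009, Article ID 329173
4. Wang J, Wu W, Li Z, Li L (2011) Convergence of gradient method for double parallel feedforward neural network. Int J Numer Anal Model 8:484–495
5. Bertsekas DP (1999) Nonlinear programming, 2nd edn. Athena Scientific, Belmont
6. Roulet V, Harchaoui Z (2020) An elementary approach to convergence guarantees of optimization algorithms for deep networks. arXiv:2002.09051
7. Gopalani P, Mukherjee A (2022) Global convergence of SGD on two layer neural nets. arXiv:2210.11452
8. Wang Y (2026) Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364
9. Mu S, Klabjan D (2026) Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479
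10. Flynn T (2017) The duality structure gradient descent algorithm: analysis and applications to neural networks. arXiv:1708.00523
11. Ostrowski AM (1966) Solution of equations and systems of equations, 2nd edn. Academic Press, New York
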